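# When is the Maximal Invariant Predictor only an information bottleneck?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximal Invariant Predictor (MIP) of Koyama and Yamaguchi maximizes the information about the label over all invariant features. It is out-of-distribution optimal when a controllable invariant feature generates all the other invariant features. We determine how much of this guarantee survives when invariance is enforced with a finite weight $\lambda$. We consider $n$ inputs, a binary label and $m$ random environments, in a model where the hypotheses of the guarantee hold almost surely.

For $\lambda=e^{2tn/m}$ we compute the limiting information of the solution, for all but countably many $t$. The invariance penalty turns into a bottleneck with rate budget $\max_k(\log k-kt)$. Up to an exponentially large weight, MIP converges to the ordinary risk minimizer. The weight that guarantees recovery of the invariant predictor is $3^{2n/(3m)}$, and this exponent is sharp. It is also the optimal exponent for the sample size, over all learners. In a colored example we locate the exact exponent at which MIP jumps from no better than guessing to optimal.

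## 1 Introduction

A predictor that fits its training data may fail once the conditions of data collection change. The Out-of-Distribution (OOD) generalization problem models these conditions by a random environment $\mathcal E$, and asks for a predictor that minimizes

$$\mathcal R(f)=\sup_{\epsilon\in\operatorname{supp}(\mathcal E)}\mathbb E[\ell(f(X),Y)\mid\epsilon].\tag{1}$$

A common strategy is to predict from an *invariant feature*, that is, a function $h$ with $P(Y\mid h(X),\epsilon)=P(Y\mid h(X))$ for all $\epsilon$. Rojas-Carulla et al. [2] justified this for subsets of the observed variables, and Arjovsky et al. [3] proposed learning $h$.

Koyama and Yamaguchi [1] gave a guarantee for arbitrary nonlinear features. They call an invariant $h$ *controllable* if every environment can be modified, keeping the law of $h(X)$, so that $Y\perp X\mid h(X)$. Their Theorem 2.3 assumes that such a feature exists and that all invariant features are functions of a single invariant feature. It concludes that maximizing $I(Y;h(X))$ over invariant $h$ solves (1).

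The constraint in this theorem is an exact equality, whereas training uses a penalty with a finite weight. How large must the weight be? What does MIP compute before the weight is large enough? Earlier work shows that approximate invariance can mislead [4, 5], and gives positive results for linear and polynomial models [6]. To our knowledge, neither question has been answered for unrestricted features under the hypotheses of [1].

The purpose of this paper is to answer both in a model of generic environments. The answer also gives a precise form to the suggestion in [1, Section 5] that MIP is related to the Information Bottleneck (IB) [7].

Section 2 states the main result. Section 3 treats finite samples and arbitrary learners. Section 4 solves an example, and Section 5 discusses related work. The formal statements and all proofs are in the Appendix.

## 2 Theory

Let $X\in[n]$ and $Y\in\{0,1\}$, and let $\ell$ be the logarithmic loss. Logarithms are natural, and $H_b$ is the binary entropy. A feature $h$ is any partition of $[n]$ into *cells*.

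Let $P$ be the law of $(X,Y)$ with the environment integrated out. For a nonempty set $A$, put $v_A=P(Y=1\mid X\in A)$. The predictor of $h$ is $f_h(x)=v_A$, where $A$ is the cell of $x$. The ordinary risk minimizer is $\eta(x)=P(Y=1\mid x)$.

### 2.1 Preliminary remarks on the random environments

The inputs are divided into finitely many *types* $\tau$ with fixed rational proportions $\mu(\tau)>0$. Each type carries positive integers $a(\tau,0)$ and $a(\tau,1)$, whose sum $b$ is the same for all types. We write $a(x,y)$ for the value at the type of $x$, and set

$$P(x,y)=a(x,y)/(bn).$$

The true invariant feature $h^*$ is a fixed function of the type. We call its cells *blocks*, and write $f^*=f_{h^*}$ and $I^*=I(Y;h^*(X))$. These data constitute a *model*.

An environment consists of independent Dirichlet vectors

$$\pi\sim\mathrm{Dir}\big((b|B|)_B\big),\qquad q_{B,y}\sim\mathrm{Dir}\big((a(x,y))_{x\in B}\big),$$

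where $B$ runs over the blocks. Its data distribution is

$$Q(x,y)=\pi(B)\,P(y\mid B)\,q_{B,y}(x),\qquad x\in B.\tag{2}$$

Thus everything is perturbed except the mechanism $P(y\mid B)$, and $\mathbb EQ=P$. The pair $(\pi,q)$ is the decomposition $(\mathcal E_\phi,\mathcal E_\psi)$ of [1].

Draw $m\ge1$ independent training environments $Q_1,\dots,Q_m$. We measure non-invariance by the divergence used in [1, Section 3.2]:

$$\Delta(h)=\frac1m\sum_{e=1}^m\sum_{A\in h}Q_e(A)\,\mathrm{KL}\big(Q_e(Y\mid A)\,\|\,P(Y\mid A)\big).$$

**Proposition 2.1.** *The feature $h^*$ is invariant and controllable. Almost surely, every $h$ with $\Delta(h)=0$ is a function of $h^*$.*

So the theorem of [1] applies, and exact MIP solves (1) already with $m=1$. Our subject is the penalized problem

$$\hat h\in\arg\max_h\ I(Y;h(X))-\lambda\Delta(h),\qquad \lambda=e^{2tn/m+o(n)},\tag{3}$$

where the information is computed under $P$. The model, $m$ and $t\ge0$ are fixed, and $n\to\infty$. We write *w.h.p.* for "with probability tending to one".

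### 2.2 The bottleneck law

An *encoder* consists of a union $U$ of blocks, an integer $k$, and a probability vector $\gamma(\cdot\mid\tau)$ on $[k]$ for each type in $U$. We take $k=0$ exactly when $U$ is empty. For $X\in U$, the output $Z$ is drawn from $\gamma(\cdot\mid\tau(X))$, independently of $Y$ given $X$. For $X\notin U$, the output is the name of the block of $X$.

For $J\subseteq[k]$, let $Z_J=(1\{Z=j\})_{j\in J}$. The encoder is **$t$-admissible** if

$$H(Z_J\mid X)\ge t|J|\qquad\text{for every }J\subseteq[k].\tag{4}$$

Let $V(t)$ be the largest value of $I(Y;Z)$ over $t$-admissible encoders. It is nonincreasing in $t$ and does not depend on $n$ or $m$.

**Theorem 2.2 (Bottleneck law, informal).** *At every continuity point $t$ of $V$, every solution of (3) satisfies $I(Y;\hat h(X))\to V(t)$ in probability.*

The formal version is Theorem A.4. The invariance requirement has disappeared from the limit. A block can be kept intact at no cost, and every other output value must be paid for with $t$ nats of noise.

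#### 2.2.1 Intuitive explanation of the law

A stochastic encoder has about $e^{nH(Z\mid X)}$ deterministic realizations, all with nearly the same information about $Y$. A cell of a realization escapes the penalty if its label frequency is correct to precision $\lambda^{-1/2}$ in all $m$ environments. This happens by accident with probability about $\lambda^{-m/2}=e^{-tn}$.

Condition (4) says that every group of cells has enough realizations for the required accidents to occur. The main work is to show that these necessary conditions are also sufficient.

#### 2.2.2 The bottleneck law vs the Information Bottleneck

IB maximizes $I(Y;Z)$ under a bound on $I(X;Z)$. Taking $J=[k]$ in (4) gives such a bound:

$$I(X;Z\mid X\in U)\le\log k-\frac{kt}{P(U)}\le R(t):=\max_{k\ge1}(\log k-kt).\tag{5}$$

The budget $R(t)$ reaches zero at $t=\max_k(\log k)/k=(\log3)/3$. The last accidental features to survive therefore have three values.

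**Corollary 2.3.** *Let $p_{\min}$ be the smallest mass of a level set of $\eta$.*

1. *If $t<p_{\min}(\log3)/3$, then $f_{\hat h}\to\eta$ in $L^2(P)$, in probability.*
2. *If $t>(\log3)/3$, then $f_{\hat h}=f^*$ w.h.p.*
3. *For every $t<(\log3)/3$ there is a model with $\mathcal R(f^*)<\log2$ in which $\mathcal R(f_{\hat h})\ge\log2$ w.h.p.*

The constant predictor $1/2$ has risk $\log2$. Hence the guarantee of [1] extends to weights above $3^{2n/(3m)}$, and it can fail completely at any smaller exponent.

## 3 MIP with finite samples

One might hope that a different algorithm avoids this cost. Suppose that the learner is given the table $P$ and $N$ samples from each training environment.

**Theorem 3.1.** *Fix $0<\varepsilon<1$.*

1. *Let $N=\lceil3^{(1+\varepsilon)2n/(3m)}\rceil$. In every model, problem (3) with the empirical penalty and $\lambda=N/n^3$ returns $f^*$ w.h.p.*
2. *Let $N\le3^{(1-\varepsilon)2n/(3m)}$. There are a constant $\theta>0$, a table $P$ and a class of three-valued features with the following property. If $h^*$ is uniform in the class, every learner has probability $o(1)$ of returning an $f$ with $\max_x|f(x)-f^*(x)|\le\theta/2$.*

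MIP thus has the optimal worst-case exponent for recovering the invariant predictor. For inputs with $d$ bits, the required sample size is doubly exponential in $d$.

## 4 Case study: colored inputs

Let the types be pairs $(c,z)\in\{0,1\}^2$ of a color and a shape. Both are uniform, and they disagree with probability $1/7$. Let $h^*=z$ and $b=20$, and let $P(Y=c\mid c,z)=0.85$. The shape then predicts the label with accuracy $0.75$ in every environment.

These two accuracies are borrowed from Colored MNIST [3], although the joint law is different. The optimal OOD risk is $H_b(1/4)$. By Mrs. Gerber's lemma [8], the IB curve of this source is

$$\mathrm{IB}(R)=\log2-H_b\big(0.15+0.7\,H_b^{-1}(\log2-R)\big),\qquad 0\le R\le\log2,$$

and $\mathrm{IB}(R)=I(X;Y)$ for larger $R$. Let $R_{\rm even}(t)$ be the maximum in (5) over even $k$, and put

$$t_c=\tfrac14\big(\log2+H_b(1/7)\big)=0.2758\ldots$$

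**Theorem 4.1.** *W.h.p., every solution of (3) behaves as follows.*

| Range of $t$ | $I(Y;\hat h(X))$, up to $o(1)$ | OOD risk |
|---|---|---|
| $0\le t\le\frac16\log3$ | $I(X;Y)$ | at least $\log2$ |
| $\frac16\log3<t<\log\frac54$ | between $\mathrm{IB}(R_{\rm even}(t))$ and $\mathrm{IB}(R(t))$ | at least $\log2$ |
| $\log\frac54\le t<t_c$ | $\mathrm{IB}(\log4-4t)$ | at least $\log2$ |
| $t>t_c$ | $I^*$ | $H_b(1/4)$, optimal |

A polynomial weight already rejects the color itself, by Lemma A.6. Nevertheless, MIP reproduces the color-based predictor until $\lambda\approx1.442^{n/m}$. In the third range it follows the classical IB curve exactly. It first beats guessing at $\lambda\approx1.736^{n/m}$, and there it becomes optimal at once.

## 5 Related Works & Discussion

**Failures of approximate invariance.** The closest negative result is due to Rosenfeld et al. [4]. In a Gaussian model, they construct a nearly optimal solution of a penalized objective that fails in regions barely covered by training. Here all training environments have full support, the failure concerns every global optimum, and the exponent is sharp. Kamath et al. [5] show that invariance is fragile under sampling. They also show that the wrong invariant predictor can be selected, a failure that the hypotheses of [1] exclude.

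**Sample and computational complexity.** Arjovsky et al. [3, Section 4.2] ask when a few environments suffice for nonlinear features. In our model they suffice for identification, and Theorem 3.1 gives the price. The bounds of Ahuja et al. [6] are polynomial in the inverse slack of the constraint. Theorem 2.2 determines what slack unrestricted features need. For linear models, Gu et al. [9] prove computational hardness, and Zhou et al. [10] give conditional hardness and parametric minimax rates.

**Bottlenecks and techniques.** Ahuja et al. [11] add a bottleneck to an invariance objective. In our result the invariance penalty itself produces one. The first and second moment strategy comes from random number partitioning and vector balancing [12, 13]. Lemma A.5 uses the Savage–Dickey density ratio [14], and its cost of $\frac12\log N$ per parameter is familiar from [15].

**Limitations.** We treat binary labels, fixed $m$ and unrestricted features. The shifts (2) change individual probabilities by constant factors, but have no preferred direction. Large coherent shifts, as in the actual Colored MNIST benchmark, would put further constraints on the encoder. We analyze $\Delta$ itself, and make no claim about its gradient-variance surrogate in [1].

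**Social Impact.** A very small invariance penalty should not be presented as a certificate of robustness. Even when environments are sampled honestly, a flexible feature can meet an exponentially strict tolerance while predicting from a spurious attribute.

## Appendix A. Formal versions and proofs

Section A.1 fixes the notation, and Sections A.2–A.6 prove the results of the main text. Section A.7 proves a density bound, Lemma A.6, that is used throughout and depends on none of the other lemmas.

### A.1 Setup

We let $n$ run over integers for which all $n\mu(\tau)$ are integers. Constants may depend on anything that is fixed as $n\to\infty$. For a nonempty set $A$, define

$$\varphi_A(x,y)=1_A(x)(y-v_A),\qquad r_e(A)=\mathbb E_{Q_e}\varphi_A.$$

We call $r_e(A)$ a *residual*. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give

$$2r_e(A)^2\le Q_e(A)\,\mathrm{KL}\big(Q_e(Y\mid A)\,\|\,P(Y\mid A)\big)\le\frac{r_e(A)^2}{Q_e(A)\,v_A(1-v_A)}.\tag{6}$$

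Sets $A_1,\dots,A_d$ are *nondegenerate* if the functions $\varphi_{A_i}$, together with the functions $\varphi_B$ of all blocks, are linearly independent. For fixed $d$, Lemma A.6 and the independence of the environments give

$$\Pr\big(|r_e(A_i)|\le\delta\text{ for all }e,i\big)\le n^{O(1)}\delta^{dm},\tag{7}$$

uniformly over nondegenerate families and $\delta>0$.

We use four known facts.

- **(F1)** Linear images of log-concave laws are log-concave. A log-concave law on $\mathbb R^d$ with nonsingular covariance $\Sigma$ has density at most $C_d(\det\Sigma)^{-1/2}$ [16, Section 5].
- **(F2)** If log-concave densities on $\mathbb R^d$ converge in distribution to a continuous density, they converge to it uniformly [17, Proposition 2].
- **(F3)** If $Y$ is a bit $C$ flipped with probability $p\le1/2$, independently of $(C,Z)$, then $H(Y\mid Z)\ge H_b\big(p+(1-2p)H_b^{-1}(H(C\mid Z))\big)$ [8]. Here $H_b^{-1}$ takes values in $[0,1/2]$.
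- **(F4)** If each coordinate of a random vector $W$ belongs to exactly $r$ of the sets $J_i$, then $\sum_iH(W_{J_i})\ge rH(W)$ [18]. The same holds for conditional entropies, by averaging.

### A.2 The proof of Proposition 2.1

Invariance is immediate from (2). Given $(\pi,q)$, replace every $q_{B,y}$ by the uniform law on $B$. The new environment lies in the support, has the same $\pi$, and satisfies $Y\perp X\mid h^*(X)$. This is controllability.

If $A$ is not a union of blocks, some block contains points $x\in A$ and $x'\notin A$. Then $\varphi_A(x,1)\ne\varphi_A(x',1)$, whereas every combination of the $\varphi_B$ agrees at these two points. So $A$ is nondegenerate, and $r_1(A)\ne0$ almost surely by Lemma A.6. There are finitely many sets $A$, and (6) finishes the proof. ∎

### A.3 The proof of the formal version of Theorem 2.2

We first attach an encoder to each feature $h$. Form the bipartite graph that joins a cell of $h$ to a block when they intersect. Call a component *flat* if all its cells and blocks have the same value of $v$. Call a cell *free* if its component is not flat.

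Let $A_1,\dots,A_k$ be the free cells. Their union $U$ is a union of blocks. Let $\gamma(j\mid\tau)$ be the fraction of type $\tau$ that lies in $A_j$, and let $Z_h$ be the resulting encoder.

**Lemma A.1.** *We have $I(Y;Z_h)=I(Y;h(X))$, and the free cells are nondegenerate. If there are no free cells, then $f_h=f^*$.*

*Proof.* Outside $U$ we have $f_h=f^*$. Inside $U$ we have $P(Z_h=j,Y=y)=P(X\in A_j,Y=y)$. This gives the first and last claims.

Suppose that $\sum_jc_j\varphi_{A_j}=\sum_Bd_B\varphi_B$. Blocks outside $U$ have $d_B=0$. Evaluating both labels at a point of $A_j\cap B$ gives $c_j=d_B$ and $c_jv_{A_j}=d_Bv_B$. On a non-flat component the coefficients therefore share one value $c$, and $cv$ is constant. Hence $c=0$. ∎

The next lemma shows that (4) is necessary.

**Lemma A.2.** *Let $0<s<t$ and $\delta^m=e^{-tn+o(n)}$. W.h.p., every feature whose residuals are all at most $\delta$ in absolute value has an $s$-admissible encoder $Z_h$.*

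*Proof.* For disjoint sets $A_1,\dots,A_d$, let $H_\tau$ be the entropy of the proportions in which type $\tau$ is divided among these sets and their common complement. Put $\hat H=\sum_\tau\mu(\tau)H_\tau$.

Fix $d_0\ge2$ with $H_b(1/d_0)<s$, and let $d\le d_0$. There are polynomially many tables of counts, and each is realized by at most $e^{n\hat H}$ families. By (7), the expected number of nondegenerate families with $\hat H<ds$ and all residuals at most $\delta$ is at most $e^{nd(s-t)+o(n)}$. So w.h.p. there is no such family for any $d\le d_0$.

On this event, take a feature with small residuals. A free cell of size at most $n/d_0$ would have $\hat H\le H_b(1/d_0)<s$ by concavity, which is excluded. Hence there are fewer than $d_0$ free cells. Every subfamily $J$ of them is nondegenerate, so $H((Z_h)_J\mid X)=\hat H\ge s|J|$. ∎

The next lemma shows that (4) is sufficient.

**Lemma A.3.** *Let $Z$ be $t'$-admissible, and let $0<s<t'$ and $\varepsilon>0$. W.h.p., some feature $h$ has $I(Y;h(X))\ge I(Y;Z)-\varepsilon$ and all residuals at most $\delta=e^{-sn/m}$ in absolute value.*

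*Proof.* If $U$ is empty or $\eta$ is constant on $U$, then $I(Y;Z)=I^*$ and we take $h=h^*$. Otherwise $k\ge2$, because $\log k\ge t'k$.

**Step 1: the candidates.** Perturb $\gamma$, changing the information by less than $\varepsilon/2$, so that:

- (i) all its entries are positive;
- (ii) the numbers $P(Y=1\mid Z=j)$, $j\in[k]$, are distinct;
- (iii) for each type $\tau$ in $U$, the $2^k$ sums $\gamma(J\mid\tau)$ are distinct;
- (iv) $H(Z_J\mid X)>s|J|$ for every nonempty $J$.

Condition (iv) holds near the original $\gamma$. Conditions (i)–(iii) fail only on proper algebraic subsets of a product of simplices. To see this for the pair $i,j$ in (ii), send one type maximizing $\eta$ on $U$ to $i$, and all the other types to $j$.

Choose integers $n\mu(\tau)\gamma(j\mid\tau)+O(1)$ that sum over $j$ to $n\mu(\tau)$. Let $\mathcal H$ be the set of features that keep the blocks outside $U$ and divide $U$ into cells $A_1,\dots,A_k$ with these counts.

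The numbers $v_j=v_{A_j}$ are the same for all $h\in\mathcal H$. For large $n$, conditions (i)–(iii) hold for the rounded proportions, and every $h\in\mathcal H$ has the required information. The kept blocks have residual zero.

Say that $h\in\mathcal H$ *passes* if all its residuals are at most $\delta$. Let $W$ be the number of features that pass, and put

$$M=|\mathcal H|\,(2\delta\sqrt n)^{km}.$$

Call a pair $(h,h')$ *typical* if, for all $\tau\subseteq U$ and all $i,j$, the fraction of type $\tau$ lying in $A_i\cap A_j'$ is within $n^{-1/3}$ of $\gamma(i\mid\tau)\gamma(j\mid\tau)$. By Hoeffding's inequality for sampling without replacement, the fraction of atypical pairs is $e^{-\Omega(n^{1/3})}$.

**Step 2: atypical pairs.** For any pair, let $J=\{j:A_j=A_j'\}$. We claim that $A_1,\dots,A_k$ and the $A_j'$ with $j\notin J$ form a nondegenerate family. Suppose that

$$\sum_jc_j\varphi_{A_j}-\sum_jc_j'\varphi_{A_j'}=\sum_Bd_B\varphi_B,\qquad c_j'=0\text{ for }j\in J.$$

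Blocks outside $U$ have $d_B=0$. Put $u_j=c_j(1,v_j)$, $u_j'=c_j'(1,v_j)$ and $w_B=d_B(1,v_B)$.

Fix a type $\tau\subseteq B\subseteq U$. Form a bipartite graph on two copies of $[k]$, joining $i$ to $j$ when $A_i\cap A_j'$ contains a point of type $\tau$. Each edge gives

$$u_i-u_j'=w_B.$$

By (i), no vertex is isolated. The two sides of a component cover the same points of type $\tau$, so by (iii) they have the same index set. Within a component, all the $u_i$ are equal and all the $u_j'$ are equal.

If a component has at least two indices, then (ii) forces its vectors to vanish, and so $w_B=0$. If every component has one index, then $w_B=(c_j-c_j')(1,v_j)$ for all $j$, and (ii) again gives $w_B=0$. Thus all $d_B$ vanish.

An index $j\notin J$ lies, for some type, in a component with at least two indices, so $c_j=c_j'=0$. An index $j\in J$ has $u_j=u_j'=0$. This proves the claim.

By (7), both members of the pair pass with probability at most $n^{O(1)}\delta^{2km}e^{sn|J|}$. The fraction of pairs that share the cells in $J$ is the reciprocal of the number of ways to choose those cells, which makes it $e^{-nH(Z_J\mid X)+O(\log n)}$.

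Let $W'$ count the ordered atypical pairs in which both members pass. Using (iv),

$$\mathbb EW'\le n^{O(1)}M^2\Big(e^{-\Omega(n^{1/3})}+\sum_{J\ne\emptyset}e^{-n(H(Z_J\mid X)-s|J|)}\Big)=o(M^2).\tag{8}$$

**Step 3: typical pairs.** Condition on the totals $S=(Q_e(\tau,y))_{e,\tau,y}$. Each has mean $P(\tau,y)$ and variance $O(1/n)$, so $\sqrt n(S-\mathbb ES)$ is tight. Given $S$, the vectors $(Q_e(x,y)/Q_e(\tau,y))_{x\in\tau}$ are independent symmetric Dirichlet vectors with parameters $a(\tau,y)\ge1$.

Put $\rho(h)=\sqrt n\,(r_e(A_j))_{e,j}\in\mathbb R^{km}$. Its conditional mean $\xi$ is the same for all $h\in\mathcal H$. It is a linear function of $\sqrt n(S-\mathbb ES)$ with bounded coefficients.

Fix $L$. Take any sequence of totals with $\|\sqrt n(S-\mathbb ES)\|\le L$, and any sequence of typical pairs. Write the Dirichlet vectors as normalized independent Gamma variables, and apply the central limit theorem to their sums over the sets $\tau\cap A_i\cap A_j'$. It follows that $(\rho(h)-\xi,\rho(h')-\xi)$ converges to a centered Gaussian vector.

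Its two halves are independent, because the overlap proportions converge to product laws. Each half consists of $m$ independent vectors whose covariance $\Sigma$ is given by

$$c^\top\Sigma c=\frac1b\sum_{\tau\subseteq U}\sum_yP(\tau,y)\operatorname{Var}_{j\sim\gamma(\cdot\mid\tau)}\big[c_j(y-\bar v_j)\big],\qquad\bar v_j=\lim_nv_j.$$

If this vanishes, then by (i) both $c_j$ and $c_j\bar v_j$ are constant in $j$, and (ii) gives $c=0$. So $\Sigma$ is nonsingular. Let $g$ be the limiting density of one half.

The conditional laws are log-concave by (F1). They have densities for large $n$, because their limit is nondegenerate. Since $\delta\sqrt n\to0$, fact (F2) gives

$$\Pr(h\text{ passes}\mid S)=(2\delta\sqrt n)^{km}\big(g(-\xi)+o(1)\big),$$

$$\Pr(h,h'\text{ pass}\mid S)=(2\delta\sqrt n)^{2km}\big(g(-\xi)^2+o(1)\big).$$

The sequences were arbitrary, so these estimates are uniform over typical pairs and over totals within the bound $L$. For such totals, $g(-\xi)$ is bounded away from zero, and

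$$\mathbb E[W\mid S]=M\big(g(-\xi)+o(1)\big),\qquad\operatorname{Var}(W\mid S)\le o(M^2)+\mathbb E[W'\mid S].$$

Chebyshev's inequality and (8) show that $\Pr(W=0,\ \|\sqrt n(S-\mathbb ES)\|\le L)\to0$. Letting $L\to\infty$ completes the proof. ∎

**Theorem A.4.** *Let $\lambda\ge1$ satisfy $(m/2n)\log\lambda\to t\in[0,\infty)$, and put $V(t+)=\lim_{t'\downarrow t}V(t')$. For every $\varepsilon>0$, w.h.p. every solution of (3) satisfies*

$$V(t+)-\varepsilon\le I(Y;\hat h(X))\le V(t)+\varepsilon.$$

*If $t>0$ and every $t$-admissible encoder with $k\ge1$ has $I(Y;Z)<I^*$, then w.h.p. every solution has $f_{\hat h}=f^*$.*

*Proof.* Comparing $\hat h$ with $h^*$ gives $I(Y;\hat h(X))\ge I^*$ and $\lambda\Delta(\hat h)\le\log2$. By (6), the residuals of $\hat h$ are at most $\sqrt{m/\lambda}$.

For $t=0$ the upper bound is trivial, since $V(0)=I(X;Y)$. For $t>0$, Lemma A.2 shows that $Z_{\hat h}$ is $s$-admissible w.h.p., for each fixed $s\in(0,t)$.

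For $s\ge t/2$, admissibility bounds $k$. The encoders in question therefore lie in a compact set on which all entropies are continuous. Hence $V(s)\to V(t)$ as $s\uparrow t$, and Lemma A.1 gives the upper bound. By the same compactness, the hypothesis of the last claim also holds at some $s<t$. Then $\hat h$ has no free cells, and $f_{\hat h}=f^*$.

For the lower bound, take $t<s<t'$ and apply Lemma A.3 to an encoder that attains $V(t')$. Each $q_{B,y}(x)$ stochastically dominates a $\mathrm{Beta}(1,bn)$ variable, so it is below $n^{-3}$ with probability at most $bn^{-2}$. Also $\pi(B)\to P(B)$ in probability. Hence w.h.p. all $Q_e(x,y)\ge n^{-4}$.

By (6), the feature $h$ given by the lemma has

$$\lambda\Delta(h)\le e^{2(t-s)n/m+o(n)}\to0.$$

Since $I(Y;\hat h(X))\ge I(Y;h(X))-\lambda\Delta(h)$, taking $t'$ close to $t$ proves the lower bound. ∎

### A.4 The proof of Theorem 4.1

Let $C$ be the color of $X$.

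**Lower bounds on $V$.** Let $k$ be even. Let $Z$ consist of $C$ flipped with probability $u\le1/2$, together with an independent uniform element of $[k/2]$. Then

$$H(Z\mid X)=H_b(u)+\log(k/2),\qquad I(Y;Z)=\mathrm{IB}(\log2-H_b(u)).$$

Because $C$ is uniform, $H(Z_J\mid X)$ is unchanged when the first coordinate of the elements of $J$ is flipped or the second is permuted. These operations act transitively on the $k$ values. Applying (F4) to the images of $J$ gives $H(Z_J\mid X)\ge(|J|/k)H(Z\mid X)$.

So $Z$ is $t$-admissible whenever $\log2-H_b(u)\le\log k-kt$. Hence $V(t)\ge\mathrm{IB}(R_{\rm even}(t))$ for $t\le t_c$. By continuity, the same bound holds for $V(t+)$ when $t<t_c$. For $t\le(\log3)/6$, the choice $k=6$ gives a rate of at least $\log2$.

**Upper bounds on $V$.** Let $t>(\log3)/6$. If $U$ is a single block, then $H(Z\mid X)\le\frac12\log k<kt$. So an admissible encoder with $k\ge1$ has $U=[n]$. By (5), $I(C;Z)\le I(X;Z)\le R(t)$, and (F3) gives $I(Y;Z)\le\mathrm{IB}(R(t))$.

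On $[\log\frac54,\log\frac43]$ we have $R(t)=\log4-4t$. This interval contains $t_c$, and

$$\mathrm{IB}(R(t_c))=\mathrm{IB}(\log2-H_b(1/7))=I^*.$$

The function $R$ is strictly decreasing, and $\mathrm{IB}$ is strictly increasing on $[0,\log2]$. Theorem A.4 now gives the information column of the table, and $f_{\hat h}=f^*$ for $t>t_c$.

**The risk for $t<t_c$.** The support of $\mathcal E$ contains an environment concentrated on any single input. Hence $\mathcal R(f)<\log2$ requires $f>1/2$ throughout the block $z=1$, and $f<1/2$ throughout the block $z=0$.

For $t\le(\log3)/6$, Pinsker's inequality gives

$$2\|f_{\hat h}-\eta\|_{L^2(P)}^2\le I(X;Y)-I(Y;\hat h(X))\to0.\tag{9}$$

So most inputs with $c\ne z$ violate the requirement.

For $(\log3)/6<t<t_c$, the feature $\hat h$ has more information than $h^*$, so it has a free cell. If it met the requirement, each of its cells would lie in one block. The free cells in some block would then form a nonempty set $J$ with

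$$H((Z_{\hat h})_J\mid X)\le\tfrac12\log|J|\le|J|(\log3)/6.$$

This contradicts Lemma A.2 with $s\in((\log3)/6,t)$. ∎

### A.5 The proof of Corollary 2.3

1. Take $U=[n]$, and let $Z$ consist of $\eta(X)$ and an independent uniform element of $[3]$. A level set of mass $p$ contributes $pH_b(1/3)$, $p\log3$ or $p\log3$ to $H(Z_J\mid X)$ when $J$ contains one, two or three of its values. So $Z$ is $p_{\min}(\log3)/3$-admissible, and $I(Y;Z)=I(X;Y)$. Apply Theorem A.4 and the inequality in (9).

2. By (5), no encoder with $k\ge1$ is admissible. Apply the last claim of Theorem A.4.

3. For $t\le(\log3)/6$, use Theorem 4.1. Otherwise fix $t'\in(t,(\log3)/3)$ and consider

   $$\gamma(j\mid c)=\tfrac13+j(2c-1)\theta,\qquad j\in\{-1,0,1\}.\tag{10}$$

   For small $\theta>0$, this encoder is $t'$-admissible and has positive information. In the model of Section 4, replace $1/7$ by a rational number slightly below $1/2$, so that $0<I^*<I(Y;Z)$. Then $V(t+)>I^*$, and the last paragraph of Section A.4 applies unchanged. ∎

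### A.6 The proof of Theorem 3.1

**Lemma A.5.** *Fix the table $P$. Let $h^*$ be uniform in a class $\mathcal G$ of partitions with $k$ cells, and draw the environments by (2). Every learner identifies $h^*$ with probability at most $(N+bn)^{km/2}/|\mathcal G|$.*

*Proof.* Consider a reference experiment in which each environment has the law $\mathrm{Dir}((a(x,y))_{x,y})$. It does not depend on $h^*$. For any $h^*$, it can be written as (2) with $P(1\mid B)$ replaced by an independent $\mathrm{Beta}(\alpha,\beta)$ variable $T$, where $\alpha=\sum_{x\in B}a(x,1)$ and $\beta=\sum_{x\in B}a(x,0)$.

The likelihood ratio of the true experiment to the reference one is therefore a product of $km$ factors, one for each block and environment. If the label counts are $N_1$ and $N_0$, and $v=\alpha/(\alpha+\beta)$, the factor is

$$\frac{v^{N_1}(1-v)^{N_0}}{\mathbb E[T^{N_1}(1-T)^{N_0}]}=\frac{p_{\alpha+N_1,\beta+N_0}(v)}{p_{\alpha,\beta}(v)},$$

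where $p_{i,j}$ is the Beta density. For $i,j\ge1$, Stirling's formula gives

$$p_{i,j}(v)=\frac{e^{-\omega}}{v(1-v)}\sqrt{\frac{ij}{2\pi(i+j)}}\,\exp\Big(-(i+j)\,\mathrm{KL}\big(\tfrac{i}{i+j}\,\big\|\,v\big)\Big),\qquad0\le\omega\le\tfrac16.$$

In the denominator the divergence vanishes and $ij/(i+j)\ge1/2$. In the numerator $ij/(i+j)\le(N+bn)/4$. So each factor is at most $e^{1/6}\sqrt{(N+bn)/2}\le\sqrt{N+bn}$.

Under $h^*=h$, the probability of returning $h$ is thus at most $(N+bn)^{km/2}$ times its reference probability. The reference probabilities sum over $h$ to at most one. ∎

*Proof of part 1.* Let $\hat Q_e$ be the empirical laws and $\hat\Delta$ the corresponding penalty. Since $\mathbb E\|\hat Q_e-Q_e\|_1\le\sqrt{2n/N}$, w.h.p. all these distances are at most $n/\sqrt N$.

The block masses are bounded below w.h.p., so (6) gives $\lambda\hat\Delta(h^*)=O(1/n)$. Every solution then has $\lambda\hat\Delta(\hat h)\le1$. Its true residuals are at most $\delta=\sqrt{m/\lambda}+n/\sqrt N$, and $\delta^m=3^{-(1+\varepsilon)n/3+o(n)}$. By Lemma A.2 and (5), it has no free cells. Hence $f_{\hat h}=f^*$.

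*Proof of part 2.* Use the table $P$ of Section 4, which depends only on the color. Let $\mathcal G$ contain all features that divide each color class in the proportions (10), where $\theta$ is small and rational. Then

$$\log|\mathcal G|=n\big(\log3-O(\theta^2)\big)+O(\log n).$$

The three cells have label probabilities $\frac12+1.05\,j\theta$. A predictor within $\theta/2$ of $f^*$ at every input therefore identifies $h^*$. By Lemma A.5, this has probability $O(3^{(1-\varepsilon)n})/|\mathcal G|$, which tends to zero when $\theta$ is small enough. ∎

### A.7 Other lemma used in the proofs

**Lemma A.6.** *Fix $d$. If $A_1,\dots,A_d$ are nondegenerate, then $(\mathbb E_Q\varphi_{A_i})_{i\le d}$ has a density bounded by $n^{O(1)}$, uniformly in the sets.*

*Proof.* The random table $Q$ ranges over the polytope of laws that satisfy $\mathbb E_Q\varphi_B=0$ for all blocks. This polytope contains the strictly positive table $P$.

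The map $(\pi,q)\mapsto Q$ has Jacobian proportional to $\prod_B\pi(B)^{2(|B|-1)}$. So the density of $Q$ on the polytope is proportional to

$$\prod_{x,y}Q(x,y)^{a(x,y)-1}\prod_BQ(B),$$

which is log-concave.

A form $\mathbb E_Q\varphi$ is almost surely constant only if $\varphi$ is a combination of the constant function and the $\varphi_B$. If $\mathbb E_P\varphi=0$, the coefficient of the constant function is zero. Nondegeneracy therefore makes the covariance matrix of our vector nonsingular.

Put $a_{B,y}=\sum_{x\in B}a(x,y)$. By the formulas for the first two Dirichlet moments, every entry of this matrix becomes an integer when multiplied by

$$D=bn(bn+1)\prod_B(b|B|)^2\prod_{B,y}a_{B,y}(a_{B,y}+1)\prod_{i\le d}(b|A_i|)^2=n^{O(1)}.$$

Its determinant is thus at least $D^{-d}$, and (F1) gives the claim. ∎
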